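\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\begin{frontmatter}

\title{How Many Neurons Does a Continuous Time Reservoir Need to Synchronise with a Stochastic Source?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study continuous time reservoir computers driven by a noise-free scalar observation of a stationary elliptic diffusion on a compact manifold of dimension $q\geq2$. We construct a stable nonlinear reservoir with $12q+1$ neurons that does not depend on the source. For every such diffusion and a generic observation function, it synchronises with a topological embedding of the source, to any prescribed accuracy once its time constants are small enough.

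We then determine the exponent at which a linear reservoir must grow. Let $d_0=1$ and $d_{j+1}=1+d_j(d_j+1)/2$, and let $k$ be the least index with $d_k\geq q$. For a generic pair of diffusion coefficient and observation function, the best linear reservoir with an arbitrary measurable readout needs $\eps^{-(2^{k+1}-2)+o(1)}$ neurons to locate the hidden state within $\eps$ with a fixed probability. A random symmetric reservoir, with eigenvalues uniform on a fixed interval $(0,\lambda)$, needs $\eps^{-(2^{k+2}-2)+o(1)}$. In dimension three the results hold for every elliptic diffusion and a generic observation function, and the three counts are $37$, $\eps^{-6+o(1)}$ and $\eps^{-14+o(1)}$.
\end{abstract}

\begin{keyword}
Generalised Synchronisation \sep Reservoir Computing \sep Stochastic Differential Equations
\end{keyword}
\end{frontmatter}

\section{Introduction}
\subsection{Reservoir Computing with a Stochastic Source}

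A continuous time reservoir computer is an ODE
\[
\dot x(t)=F(x(t),z(t)),\qquad x(t)\in\R^N,
\]
together with a static readout $h(x)$. We are interested in inputs $z(t)=\omega(X_t)$, where $X_t$ is the hidden state of a source on a manifold $M$ of dimension $q$ and $\omega:M\to\R$ is an observation function. A generalised synchronisation (GS) is a map $f:M\to\R^N$ such that $x(t)$ approaches $f(X_t)$. If $f$ is an embedding, then the readout has access to the whole hidden state.

For deterministic sources, Hart \cite{Hart} analysed the GS of the linear reservoir
\begin{equation}\label{linear}
\dot x=-Ax+Cz
\end{equation}
with randomly generated symmetric positive definite $A$, and gave conditions under which it embeds the fixed points. A global embedding theorem in dimension $2q+1$ has since been proved \cite{AOR}; see also \cite{GHO,Hart25}. For the purpose of embedding a deterministic source, linear reservoirs of fixed size are therefore enough. This agrees with the view that all of the nonlinearity can be moved into the readout \cite{BoydChua,Gauthier}.

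Hart closes by asking about sources governed by a stochastic differential equation, and by noting that nonlinear reservoirs tend to perform better in practice. We address both points. Our source is a stationary elliptic diffusion on a compact manifold, with $q\geq2$. A nonconstant smooth $f$ cannot now be an exact GS, because $f(X_t)$ has quadratic variation and $x(t)$ has none. We therefore ask how many neurons are needed to recover $X_t$ to accuracy $\eps$.

For every such source and generic $\omega$, a nonlinear reservoir with $12q+1$ neurons reaches every accuracy, provided that its time constants may depend on $\eps$ (Theorem~\ref{nonlinear}). For linear reservoirs the answer is governed by the sequence
\begin{equation}\label{dk}
d_0=1,\qquad d_{j+1}=1+\tfrac12d_j(d_j+1),\qquad k:=\min\{j:d_j\geq q\}.
\end{equation}
Suppose that the pair formed by the diffusion coefficient and $\omega$ is generic. When $q\leq3$ it is enough that $\omega$ is generic. Then the number of linear neurons needed for accuracy $\eps$, with a fixed probability in $(0,1)$, is $\eps^{-\gamma+o(1)}$, with the following exponents $\gamma$ (Theorems~\ref{lower} and \ref{random}).
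\begin{center}\small
\begin{tabular}{lccccc}
\toprule
Dimension $q$ & $2$ & $3$--$4$ & $5$--$11$ & $12$--$67$ & general\\
\midrule
Best linear reservoir & $2$ & $6$ & $14$ & $30$ & $2^{k+1}-2$\\
Random reservoir of \cite{Hart} & $6$ & $14$ & $30$ & $62$ & $2^{k+2}-2$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds allow exact arithmetic and any measurable readout, chosen with full knowledge of the source. The lower bound in the first row holds for arbitrary linear measurements of the input history, including delay coordinates with any choice of delays. Multiplying the random matrix $A$ by a suitable power of $N$ brings the second row arbitrarily close to the first.

\subsection{Related Work}

The stochastic Takens theorems of \cite{Stark} embed the state space for a given realisation of the forcing. Our reservoirs never see the forcing. Delay reconstruction of stochastic systems is discussed more recently in \cite{Garcia,Ohkubo}. Linear reservoirs with nonlinear readouts are universal for broad classes of stochastic inputs \cite{GononOrtega}, and our results measure the cost of that universality.

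The idea that quadratic variation reveals a hidden diffusion comes from filtering theory \cite{Picard,CKX}. The closest earlier work is that of Picard \cite{Picard}, who estimates an observation and its quadratic variation with a finite dimensional filter on two time scales. Van Handel \cite{vanHandel} characterises abstractly when past observations determine the state. The second iterate of quadratic variation is the volatility of volatility, whose estimation from regular samples is studied in \cite{Hoffmann,Vetter}. Our bias cancellation adapts the two scales idea of \cite{ZMA}.

The main difficulty here lies in the lower bounds. The state of a linear reservoir consists of exact averages over the whole past, so it has neither a tractable likelihood nor any measurement noise that could hide a perturbation. We construct an anticipating variation of the source which moves its present state and fixes all of these averages, with bounds independent of their number.

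The paper is organised as follows. Section~\ref{secnon} proves the embedding theorem and constructs the nonlinear reservoir. Section~\ref{seclin} proves the lower bound for all linear reservoirs. Section~\ref{secrand} finds the exponent for random reservoirs and extends the results to forecasting. Technical lemmas are in the Appendix.

\section{GS for a Nonlinear Reservoir of Fixed Size}\label{secnon}

Throughout, $M$ is a smooth compact connected manifold without boundary, of dimension $q\geq2$, and $\omega\in C^\infty(M,\R)$. The letter $K$ denotes constants that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$.

\begin{defn}
(Stochastic source) Let $g$ be a smooth Riemannian metric and $\mathcal V$ a smooth vector field on $M$. The source is the stationary diffusion $(X_t)_{t\in\R}$ with generator $L=\frac12\Delta_g+\mathcal V$.
\end{defn}

Every smooth elliptic diffusion on $M$ has this form. Its invariant measure $\mu$ has a smooth positive density, and its correlations decay exponentially. Write $\Gamma(f,f')=g(\nabla f,\nabla f')$. It\^o's formula gives
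\[
df(X_t)=Lf(X_t)\,dt+d\mathsf m^f_t,\qquad d\langle \mathsf m^f,\mathsf m^{f'}\rangle_t=\Gamma(f,f')(X_t)\,dt,
\]
where $\mathsf m^f$ is a martingale.

A property is \emph{generic} if it holds on a residual set in the $C^\infty$ topology. We use Thom's transversality theorem and its multijet version \cite[Ch.~II]{GG} in the following form. Given a submanifold of codimension $c$ in a jet space, the points at which a generic map has its jet in that submanifold form a submanifold of codimension $c$, which is empty if $c>q$. The same holds for pairs of distinct points, with $2q$ in place of $q$.

\subsection{Embedding the source}

Let $\partial_\omega=\Gamma(\omega,\cdot)$ be the Lie derivative along $\nabla\omega$, and put
\[
E_n=\partial_\omega^n\omega,\qquad E=(E_0,\ldots,E_{2q}).
\]
These are the derivative coordinates of Takens \cite{Takens} for the gradient flow of $\omega$ itself.

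\begin{theorem}\label{embedding}
For every $g$ and generic $\omega$, the function $\omega$ is Morse, the map $E:M\to\R^{2q+1}$ is a topological embedding, and $E$ is an immersion away from the finitely many critical points of $\omega$.
\end{theorem}

\begin{proof}
The value $E_n(m)$ depends on the $n$-jet of $\omega$ at $m$. By induction, the linearisation of $\omega\mapsto E_n$ is $c_n\partial_\omega^n$ plus an operator of order less than $n$, where $c_0=1$ and $c_n=2$ for $n\geq1$.

Suppose that $d\omega(m)\neq0$, and choose a function $v$ with $v(m)=0$ and $\partial_\omega v(m)=1$. Varying $\omega$ in the direction $v^n$ fixes $E_l(m)$ for $l<n$ and changes $E_n(m)$ at the rate $c_nn!$. If also $w(m)=0$, then the direction $v^nw$ fixes $dE_l(m)$ for $l<n$ and changes $dE_n(m)$ at the rate
\[
c_nn!\,\big(dw+n\,dw(\nabla\omega)\,dv\big)(m).
\]
This is an invertible linear function of $dw(m)$. Hence, on the jets with $d\omega\neq0$, each of $E(m)$ and $dE(m)$ is a submersive function of the jet.

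The equation $E(m)=E(m')$ thus has codimension $2q+1$, so generically no two distinct noncritical points satisfy it. The $(2q+1)\times q$ matrices of rank less than $q$ form finitely many submanifolds of codimension at least $q+2$, which gives the immersion. Finally, a generic $\omega$ is Morse with distinct critical values. Then $E_0$ separates the critical points from each other, and $E_1=|\nabla\omega|^2$ separates them from all other points. So $E$ is a continuous injection of a compact space.
\end{proof}

\subsection{Computing the embedding with leaky integrators}

We say that a family of processes is $O(\rho)$ on an interval if, for every $p<\infty$, its $L^p$ norm is at most $K_p\rho$, uniformly in time and in the small parameters.

\begin{defn}\label{signal}
(Signal) An adapted process $y$ is a signal for $f\in C^\infty(M,\R)$ at scale $\tau$ on an interval if there
\[
y\,dt=(f(X)+\tau r)\,dt+\tau\,d\mathsf n+\tau^2\,dP,
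\]
where $r$ and $P$ are adapted and $O(1)$, and $\mathsf n$ is a continuous martingale with $d\langle\mathsf n\rangle/dt=O(1)$.
\end{defn}

A signal at one scale is a signal at every larger scale. For $p=(p_1,p_2,p_4)$ and $p'=(p'_1,p'_2,p'_4)$ define
\[
\BB(p,p')=16(p_1-p_2)(p'_1-p'_2)-8(p_2-p_4)(p'_2-p'_4).
\]

\begin{lemma}\label{product}
Let $y,y'$ be signals for $f,f'$ at a small scale $\tau$ on $[t_0,t_1]$. Suppose that
\[
\tau\dot p_a=a(y-p_a),\qquad \tau\dot p'_a=a(y'-p'_a),\qquad a\in\{1,2,4\},
\]
with adapted initial values at $t_0$ that are $O(\tau^{-K})$. Then on $[t_0+\tau\log^2\tau,t_1]$ we have $p_a-f(X)=O(\sqrt\tau)$, and $\BB(p,p')/\tau$ is a signal for $\Gamma(f,f')$ at scale $\sqrt\tau$.
\end{lemma}

\begin{proof}
The process $\zeta_a=p_a-a\tau P-f(X)$ satisfies
\[
d\zeta_a=-\frac a\tau\zeta_a\,dt+(ar-a^2P-Lf(X))\,dt+a\,d\mathsf n-d\mathsf m^f .
\]
Variation of constants and Burkholder's inequality give $\zeta_a=O(\sqrt\tau)$ on the shorter interval. This proves the first claim. Define $\zeta'_a$ in the same way.

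Let $\BB_{ab}$ be the matrix of $\BB$ and set $\pi_{ab}=\BB_{ab}/(a+b)$. The matrix $\pi$ is symmetric, with
\[
\pi_{11}=8,\quad\pi_{12}=-\tfrac{16}3,\quad\pi_{14}=0,\quad\pi_{22}=2,\quad\pi_{24}=\tfrac43,\quad\pi_{44}=-1 .
\]
Therefore $\sum\pi_{ab}=1$ and $\sum a\pi_{ab}=\sum b\pi_{ab}=\sum ab\pi_{ab}=0$. In It\^o's formula for $S=\sum\pi_{ab}\zeta_a\zeta'_b$, every bracket that involves $\mathsf n$ or $\mathsf n'$ cancels, and we obtain
\[
\tau^{-1}\BB(\zeta,\zeta')\,dt=\big(\Gamma(f,f')(X)+O(\sqrt\tau)\big)dt+d\mathsf n''-dS .
\]
Here $\mathsf n''$ is a martingale with $d\langle\mathsf n''\rangle/dt=O(\tau)$, and $S=O(\tau)$. Since $\BB$ involves only differences of coordinates, $\BB(p,p')-\BB(\zeta,\zeta')=O(\tau^{3/2})$. This is Definition~\ref{signal} at scale $\sqrt\tau$.
\end{proof}

Put $\tau_j=\tau^{1/2^j}$ and $y_0=z$. Our reservoir consists of the equations
\begin{equation}\label{cascade}
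\tau_j\dot p_{j,a}=a(y_j-p_{j,a}),\quad \tau_j\dot p'_{j,a}=a(z-p'_{j,a}),\quad y_{j+1}=\BB(p_j,p'_j)/\tau_j,
\end{equation}
for $0\leq j<2q$ and $a\in\{1,2,4\}$, together with the first equation for $(j,a)=(2q,1)$. Its state $x=(p,p')$ has $12q+1$ coordinates. Let $f:M\to\R^{12q+1}$ have the component $E_j$ in position $p_{j,a}$ and the component $\omega$ in position $p'_{j,a}$.

\begin{theorem}\label{nonlinear}
Any two solutions of \eqref{cascade} with the same bounded input converge to each other exponentially. For every source and every $\omega$, the solution with input $z(t)=\omega(X_t)$ and a fixed initial state at time $0$ satisfies
\[
\sup_{t\geq1}\|x(t)-f(X_t)\|_p\leq K_p\,\tau^{1/2^{2q+1}}
\]
for all $p<\infty$ and all small $\tau$. For every source and generic $\omega$, the map $f$ is a topological embedding.
\end{theorem}

\begin{proof}
Each layer is a stable linear system, forced by the input and by a polynomial in the preceding layer. Induction on the layers gives the exponential convergence. It also shows that all states are bounded by a power of $1/\tau$.

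The input is a signal for $\omega$ at every scale. By Lemma~\ref{product} and induction, $y_j$ is a signal for $E_j$ at scale $\tau_j$, and layer $j$ is within $O(\sqrt{\tau_j})$ of the corresponding components of $f(X)$. The total washout time $\sum_j\tau_j\log^2\tau_j$ is less than $1$ for small $\tau$. The last claim follows from Theorem~\ref{embedding}.
\end{proof}

\section{A Lower Bound for Linear Reservoir Systems}\label{seclin}

\subsection{Regular pairs}

A \emph{monomial} is an expression built from $\omega$ by the commutative operation $\Gamma$. The monomial $\omega$ has depth $0$, and the depth of $\Gamma(f,f')$ is one more than the larger of the depths of $f$ and $f'$. We list the monomials as
\[
f_1=\omega,\qquad f_{n(i,j)}=\Gamma(f_i,f_j),\qquad n(i,j)=1+\tfrac12j(j-1)+i\quad(1\leq i\leq j).
\]
Those of depth at most $j$ are exactly $f_1,\ldots,f_{d_j}$. Thus the integer $k\geq1$ in \eqref{dk} is the depth of $f_q$.

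\begin{defn}
(Regular pair) The pair $(g,\omega)$ is regular if:
\begin{enumerate}
\item[(R1)] $\omega$ is Morse;
\item[(R2)] $df_1,\ldots,df_q$ are linearly independent almost everywhere;
\item[(R3)] for some monomial $f_*$ of depth at most $k+1$, the map $\Phi=(f_1,\ldots,f_q,f_*)$ satisfies $\Phi^{-1}(\Phi(m))=\{m\}$ for almost every $m$.
\end{enumerate}
\end{defn}

There is no condition on the drift $\mathcal V$.

\begin{prop}\label{generic}
A generic pair $(g,\omega)$ is regular. If $q\leq3$, then for every $g$ the pair is regular for generic $\omega$.
\end{prop}

\begin{proof}
Condition (R1) is standard. Write $\Psi=(f_1,\ldots,f_q)$. Call a jet of sufficiently high order at $m$ \emph{bad} if $\det d\Psi(m)=0$, or if $\Phi(m)$ is not a submersive function of the jet there. We first show that the bad jets lie in a closed finite union of submanifolds of positive codimension.

For $q\leq3$ and fixed $g$, take $f_*=E_q$, which has depth $q=k+1$. Then $\Phi=(E_0,\ldots,E_q)$, and the claim follows from the two submersions in the proof of Theorem~\ref{embedding}.

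For pairs, take $f_*=f_{q+1}$. In a chart $\xi$ centred at $m$, both $\det d\Psi(m)$ and $\Phi(m)$ are polynomials in the jet of $(g^{-1},\omega)$. Put $\xi_n=0$ for $n>q$, and consider near $m$ the pair
\[
\omega=c_1+\xi_1,\qquad\Gamma(\xi_i,\xi_j)=c_{n(i,j)}+\xi_{n(i,j)}\quad(i\leq j\leq q),
\]
where the constants $c_{n(i,j)}$ form a positive definite matrix. By induction, $f_n=c_n+\xi_n$ for $n\leq q+1$. Hence $\det d\Psi(m)$ is a nonzero polynomial. Moreover the values of $\Phi(m)$ fill an open set, so by Sard's theorem $\Phi(m)$ is submersive at some jet. The bad jets therefore form a proper algebraic set in each chart, which proves the claim.

By transversality, generically there is a closed null set $M_0\subset M$ outside which no jet is bad. Generically also, the pairs of distinct points outside $M_0$ with $\Phi(m)=\Phi(m')$ form a manifold of dimension $q-1$, whose projection to $M$ is null. Finally $\Psi(M_0)$ is null in $\R^q$ and $\Psi$ is a local diffeomorphism off $M_0$, so $\Psi^{-1}(\Psi(M_0))$ is null. This proves (R2) and (R3).
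\end{proof}

That $q+1$ measurements can suffice for almost everywhere injectivity is familiar from the probabilistic Takens theorem \cite{BGS}.

\subsection{Linear measurements of a short window}

\begin{defn}
(Deep target) A function $u\in C^\infty(M,\R)$ is deep if, almost everywhere, $du$ is not in the span of $df_1,\ldots,df_{d_{k-1}}$.
\end{defn}

For a regular pair, $f_q$ is deep. It is also Lipschitz, so lower bounds for estimating deep targets imply lower bounds for estimating the state.

\begin{prop}\label{window}
Let $(g,\omega)$ be regular, $u$ deep and $\eta>0$. There are $c,\eps_0>0$ with the following property. Let $\eps<\eps_0$ and $n\leq c\,\eps^{-(2^{k+1}-2)}$, and let
\[
F_i=\int_{[0,\eps^2]}\omega(X_{-t})\,\nu_i(dt),\qquad i=1,\ldots,n,
\]
for finite signed measures $\nu_i$. Then every measurable function $G$ of $(X_t)_{t\leq-\eps^2}$ and $F_1,\ldots,F_n$ satisfies $\PP(|G-u(X_0)|\leq c\eps)\leq\eta$.
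\end{prop}

The proof uses Malliavin calculus, for which the notation is fixed in the Appendix. We push a coordinate of depth $k$, damp the effect on the shallower coordinates by feedback, and then cancel exactly what remains of the effect on the $F_i$.

\begin{proof}
\emph{Step 1: a local model.} The points where the independence in (R2) and the condition defining a deep target both hold form an open set of full measure. Near each of them, $\xi_a=f_a$ for $a\leq q$ are coordinates on a closed box, on which $|\partial_bu|$ is bounded below for some $b>d_{k-1}$. Finitely many of the concentric boxes of half the size cover a set of $\mu$-measure at least $1-\eta/2$. We condition on $(X_t)_{t\leq-\eps^2}$ and suppose that $m=X_{-\eps^2}$ lies in one of these smaller boxes. It is enough to bound the conditional probability by $\eta/2$. Below, constants do not depend on $m$, $n$, $\eps$, the $\nu_i$ or $c\leq1$.

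Define the level $\ell(a)$ to be the depth of $f_a$ for $a\geq2$, and put $\ell(1)=k$. Let $s(\xi)$ be the lower triangular Cholesky factor of $(\Gamma(f_i,f_j))_{i,j\leq q}$. Its row $a$ depends only on the entries with $i,j\leq a$. If $\ell(a)\leq k-2$, these entries are themselves among the coordinates $\xi_2,\ldots,\xi_{d_{\ell(a)+1}}$. Hence
\begin{equation}\label{tri}
\text{row $a$ of $s$ depends only on coordinates of level at most $\ell(a)+1$,}
\end{equation}
a statement that is vacuous when $\ell(a)\geq k-1$. In addition, the first row is $(\sqrt{\xi_2},0,\ldots,0)$.

Extend $s$ and $u$ to $\R^q$ by composing with a smooth cutoff in each coordinate separately. This preserves \eqref{tri}, the first row still depends only on $\xi_2$, and $s$, $s^{-1}$, $u$ are bounded with all derivatives. Rescale $[-\eps^2,0]$ to $[0,1]$. The path leaves a fixed neighbourhood of $m$ with probability $O(\eps)$. By Girsanov's theorem, removing its drift changes its law by $O(\eps)$ in total variation. At a cost of $O(\eps)$ we may therefore assume that
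\[
d\xi=\eps\,s(\xi)\,dB,\qquad\xi(0)=m .
\]
After integration by parts and orthonormalisation, which does not increase $n$, we may also assume that
\[
F_i=\eps^{-1}\int_0^1\psi_i\,d\xi_1,\qquad\psi_1,\ldots,\psi_n\text{ orthonormal in }L^2(0,1).
\]

\emph{Step 2: adapted variations.} For $0\leq j\leq k$ put $\Lambda_j=\eps^{2-2^{k-j+1}}$. Then
\[
\Lambda_0\geq\cdots\geq\Lambda_k=1,\qquad\eps/\Lambda_{j+1}=\Lambda_j^{-1/2},\qquad n\leq c\Lambda_0 .
\]
Let $\gamma$ be the diagonal matrix with $\gamma_a=\Lambda_{\ell(a)}$ if $\ell(a)<k$ and $\gamma_a=0$ otherwise. In terms of the unit vectors $\mathbf e_a$, put $\phi^0=\mathbf e_b$ and $\phi^i=\psi_i\mathbf e_1$ for $1\leq i\leq n$. For $0\leq i\leq n$ define
\[
dv^i=(\phi^i-\gamma v^i)\,dt+\eps\,s'(\xi)[v^i]\,dB,\qquad v^i(0)=0,
\]
and $U^i=s(\xi)^{-1}(\phi^i-\gamma v^i)$. The $U^i$ are adapted, and $D_{U^i}\xi=\eps v^i$.

We regard $v_a=(v_a^0,\ldots,v_a^n)$ as one vector in $\R^{n+1}$. We claim that for each fixed $p$ and all small $\eps$,
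\begin{equation}\label{vbound}
\sup_{t\leq1}\|v_a(t)\|_{1,p}\leq K_p/\Lambda_{\ell(a)} .
\end{equation}
The forcing $\phi_a$ vanishes unless $\ell(a)=k$, so
\[
v_a(t)=\int_0^t\phi_a\,dr+\eps\int_0^te^{-\gamma_a(t-r)}s_a'(\xi)[v]\,dB,
\]
where $s_a$ is row $a$. By Bessel's inequality, the first term has Euclidean norm at most $1$. Let $\rho_j=\Lambda_j\max_{\ell(a)=j}\sup_t\|v_a(t)\|_p$, which is finite. Then \eqref{tri} and \eqref{BDG} give $\rho_k\leq1+K\eps\sum_i\rho_i$ and, for $1\leq j<k$,
\[
\rho_j\leq K\eps\Lambda_j^{1/2}\sum_{i\leq j+1}\frac{\rho_i}{\Lambda_i}\leq K\rho_{j+1}+K\eps\sum_i\rho_i .
\]
Hence $\sum\rho_i\leq K+K\eps\sum\rho_i$, which proves the $L^p$ part of \eqref{vbound}. Since $\sup_t|D\xi(t)|$ is bounded in every $L^p$, the product rule gives
\[
\|s'_a(\xi)[v]\|_{1,p}\leq K\sum_{\ell(a')\leq\ell(a)+1}\big(\|v_{a'}\|_{1,p}+\|v_{a'}\|_{2p}\big).
\]
The same recursion therefore holds for $\|\cdot\|_{1,p}$, up to an additive constant. This proves \eqref{vbound}.

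\emph{Step 3: exact cancellation.} For $1\leq i\leq n$ and $0\leq j\leq n$,
\[
D_{U^j}F_i=\int_0^1\psi_i\,dv_1^j=\delta_{ij}+R_{ij},\qquad R_{ij}=\eps\int_0^1\psi_i\,\partial_2s_{11}(\xi)\,v_2^j\,dB_1 .
\]
Since $\ell(2)=1$, estimates \eqref{vbound} and \eqref{BDG} give, in the Hilbert--Schmidt norm,
\[
\|R\|_{1,8}\leq K\sqrt n\,\eps/\Lambda_1=K\sqrt{n/\Lambda_0}\leq K\sqrt c .
\]
Let $r$ be column $0$ of $R$, and let $R'$ be the remaining square matrix. Let $\chi\in[0,1]$ be a fixed smooth function of $|R'|^2$, equal to $1$ for $|R'|\leq1/4$ and to $0$ for $|R'|\geq1/2$. Define
\[
w=\chi\,(I+R')^{-1}r,\qquad U=\chi U^0-\sum_{j=1}^nw_jU^j .
\]
Then $D_UF=\chi r-(I+R')w=0$.

We have $|w|\leq2|r|$ and $|Dw|\leq K(|Dr|+|DR'||r|)$, so $\|w\|_{1,4}\leq K\sqrt c$. Also $\|\chi\|_{1,4}\leq K$. Now
\[
U=s(\xi)^{-1}\Big(\chi\mathbf e_b-\mathbf e_1\sum_jw_j\psi_j-\chi\gamma v^0+\sum_jw_j\gamma v^j\Big).
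\]
The map $w\mapsto\sum w_j\psi_j$ is an isometry into $L^2(0,1)$, and $\sup_t\|\gamma v(t)\|_{1,8}\leq K$ by \eqref{vbound}. The product rule and H\"older's inequality therefore give $\|U\|_{1,2}\leq K$.

\emph{Step 4: conclusion.} Let $Z=u(\xi(1))/(\eps\,\partial_bu(m))$. Then
\[
D_UZ=\frac{1}{\partial_bu(m)}\sum_a\partial_au(\xi(1))\Big(\chi v_a^0(1)-\sum_jw_jv_a^j(1)\Big).
\]
Step 2 shows that $\|v^0(1)-\mathbf e_b\|_2\leq K\eps$. Moreover $\|\xi(1)-m\|_2\leq K\eps$ and $\PP(\chi\neq1)\leq Kc$. Hence $\E|D_UZ-1|\leq K(\sqrt c+\eps)$. Lemma~\ref{anti} now bounds the conditional probability by $K(\sqrt c+\eps)$, which is at most $\eta/2$ when $c$ and $\eps_0$ are small.
\end{proof}

After an infinite washout, the state at time $0$ of a stable linear reservoir \eqref{linear} is
\begin{equation}\label{state}
x=\int_0^\infty e^{-At}C\,\omega(X_{-t})\,dt .
\end{equation}
The next theorem covers this state, states after a finite washout, and delay vectors.

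\begin{theorem}\label{lower}
Let $(g,\omega)$ be regular, $u$ deep and $\eta>0$. There is $c>0$ with the following property. For every $N\geq1$, every vector $x$ with coordinates $x_i=\int\omega(X_{-t})\,\nu_i(dt)$, where $\nu_1,\ldots,\nu_N$ are finite signed measures on $[0,\infty)$, and every measurable $h:\R^N\to\R$,
\[
\PP\Big(|h(x)-u(X_0)|\leq cN^{-1/(2^{k+1}-2)}\Big)\leq\eta .
\]
The same holds for $\operatorname{dist}(h(x),X_0)$ when $h$ takes values in $M$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{window} with $n=N$ and with $\eps$ a small constant multiple of $N^{-1/(2^{k+1}-2)}$. The contribution of $t>\eps^2$ to each $x_i$ is a function of $(X_t)_{t\leq-\eps^2}$. For the last claim take $u=f_q$.
\end{proof}

\section{Randomly Generated Linear Reservoirs}\label{secrand}

The experiment in \cite{Hart} uses $A=\lambda Q\operatorname{diag}(r_1,\ldots,r_N)Q^\top$ with $\lambda=30$. Here $Q$ is a random orthogonal matrix, the $r_i$ are uniform on $(0,1)$, the entries of $C$ are uniform on $(-\frac12,\frac12)$, and all are independent. We allow the scale to grow with the size of the reservoir:
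\[
\lambda=\lambda_0N^\theta,\qquad\lambda_0>0,\qquad0\leq\theta<\theta_*:=\frac{2^k}{2^k-1}.
\]

\begin{defn}
(Typical reservoir) A pair $(A,C)$ with $A$ symmetric is typical if the eigenvalues $a_1,\ldots,a_N$ of $A$ are distinct and lie in $[\lambda/N^2,\lambda]$, at least $N/4$ of them lie in $[\lambda/2,\lambda]$, and $C$ is not orthogonal to any eigenvector.
\end{defn}

By a union bound and Hoeffding's inequality, the random pair is typical with probability at least $1-1/N-e^{-N/8}$. For a typical pair, knowing the state \eqref{state} is equivalent to knowing $\int_0^\infty\psi(t)\omega(X_{-t})\,dt$ for all $\psi$ in
\[
\KK=\operatorname{span}\{e^{-a_1t},\ldots,e^{-a_Nt}\}\subset L^2(0,\infty).
\]
In the following theorem the reservoir is fixed, and probabilities refer to the source.

\begin{theorem}\label{random}
Let $(g,\omega)$ be regular, $0\leq\theta<\theta_*$ and $\eta>0$, and put
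\[
\beta=\frac{1+\theta}{2^{k+2}-2}.
\]
There are $c>0$ and $N_0$ such that the state \eqref{state} of every typical reservoir with $N\geq N_0$ neurons has the following properties.
\begin{enumerate}
\item Every measurable $h:\R^N\to M$ satisfies $\PP(\operatorname{dist}(h(x),X_0)\leq cN^{-\beta})\leq\eta$. The same holds for $|h(x)-u(X_0)|$ with real valued $h$ and deep $u$, with $c$ and $N_0$ depending on $u$.
\item Some measurable $h:\R^N\to M$ satisfies $\PP(\operatorname{dist}(h(x),X_0)\leq N^{-\beta+\eta})\geq1-\eta$.
\end{enumerate}
\end{theorem}

Both parts use the fact that $\theta<\theta_*$ is equivalent to
\begin{equation}\label{slack}
1-\theta+2\beta>0 .
\end{equation}

\begin{proof}[Proof of part 1]
We show that only about $\sqrt{N\lambda\tau}$ of the $N$ measurements see the most recent window of length $\tau$. In the others, that window is masked by the randomness of the earlier input.

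Let $c_1>0$ be small, and put
\[
\eps=c_1(N\lambda)^{-1/(2^{k+2}-2)},\qquad\tau=\eps^2,\qquad n=\lceil10\sqrt{N\lambda\tau}+\log^2N\rceil .
\]
Since $\sqrt{N\lambda\tau}=c_1^{2^{k+1}-1}\eps^{-(2^{k+1}-2)}$, this $n$ is allowed in Proposition~\ref{window} for small $c_1$ and large $N$. By \eqref{slack}, $\lambda\tau\leq N$ for large $N$.

Let $\KK_0$ consist of those $\psi\in\KK$ that vanish to order $n$ at $0$. It has codimension at most $n$, and Lemma~\ref{exps}(2) gives
\begin{equation}\label{tiny}
\sup_{[0,\tau]}|\psi|\leq\sqrt{8N\lambda}\;2^{-\log^2N}\|\psi\|_{L^2},\qquad\psi\in\KK_0 .
\end{equation}
The shift $\psi\mapsto\psi(\tau+\cdot)$ is a linear bijection of $\KK$. So we can choose a basis $\psi_1,\ldots,\psi_N$ of $\KK$ whose first $N'=\dim\KK_0$ members span $\KK_0$, and whose shifts $e_i=\psi_i(\tau+\cdot)$ are orthonormal. By \eqref{tiny}, $\|\psi_i\|_{L^2}\leq2$ for $i\leq N'$. Define
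\[
P_i=\int_0^\infty e_i(t)\,\omega(X_{-\tau-t})\,dt,\qquad F_i=\int_0^\tau\psi_i(t)\,\omega(X_{-t})\,dt,
\]
and $W=(F_1,\ldots,F_{N'},0,\ldots,0)$. The state $x$ is a linear function of $P+F$, so it is a function of $P+W$ and $(F_i)_{i>N'}$.

By \eqref{tiny}, $|W|$ decays faster than every power of $N$. By Lemma~\ref{mask}, replacing $P+W$ with $P$ changes the joint law of the readout and $X_0$ by $o(1)$ in total variation. After this replacement the readout is a function of $(X_t)_{t\leq-\tau}$ and of at most $n$ linear measurements of the window. Proposition~\ref{window}, with $\eta/2$ in place of $\eta$, proves the claim for deep targets. The choice $u=f_q$ gives the claim for the state.
\end{proof}

\begin{proof}[Proof of part 2]
Fix a small $\sigma\in(0,\eta)$, and set
\[
\tau_k=N^{-2\beta+\sigma},\qquad T=N^{-2\beta+2\sigma},\qquad\delta=\tau_k^{2^k},\qquad\tau_j=\delta^{1/2^j}.
\]
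Choose $\kappa,\bar\kappa\in C_c^\infty(0,1)$ with $\int\kappa^2=\int\bar\kappa=1$. For each block $[t_i,t_i+\delta]\subset[-T,0]$, where $t_i=-i\delta$, define
\[
Y_i=\int\kappa\Big(\frac{t-t_i}\delta\Big)d\omega(X_t),\qquad\bar Y_i=\frac1\delta\int\bar\kappa\Big(\frac{t-t_i}\delta\Big)\omega(X_t)\,dt .
\]

\emph{Step 1: the reservoir stores the block statistics.} After integrating $Y_i$ by parts, each statistic has the form $\int\varphi(t)\omega(X_{-t})\,dt$ with $\varphi$ as in Lemma~\ref{exps}(3). The quantities
\[
N\lambda\delta^2/T=\lambda_0N^{(2^{k+1}-2)\sigma},\qquad N/(\lambda T)=\lambda_0^{-1}N^{1-\theta+2\beta-2\sigma}
\]
grow as positive powers of $N$, the second by \eqref{slack}. By that lemma, each $\varphi$ has an approximation $\psi\in\KK$ whose $L^2$ error decays faster than every power of $N$. The covariance function of $\omega(X)$ is integrable, so
\[
\operatorname{Var}\int_0^\infty(\varphi-\psi)(t)\,\omega(X_{-t})\,dt\leq K\|\varphi-\psi\|_{L^2}^2 .
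\]
Hence affine functions of $x$ approximate all the $Y_i$ and $\bar Y_i$ in $L^2(\PP)$, with total error decaying faster than every power of $N$.

\emph{Step 2: the block statistics give the monomials.} Let $y^{(1)}$ and $y^{(2)}$ be equal, on each block, to the values of $\bar Y$ and $Y^2/\delta$ for the preceding block. Then $y^{(1)}=\omega(X)+O(\sqrt\delta)$, so $y^{(1)}$ is a signal for $f_1$ at scale $\tau_1=\sqrt\delta$.

We claim that $y^{(2)}$ is a signal for $f_2$ at the same scale. On the block starting at $t_i$, write $\kappa_t=\kappa((t-t_i)/\delta)$ and $J_t=\int_{t_i}^t\kappa_r\,d\omega(X_r)$, so that $J=O(\sqrt\delta)$. Applying It\^o's formula to $J^2$ and summing over the blocks gives
\[
\int^ty^{(2)}dr=\int^t\big(\kappa_r^2f_2(X)+2J\kappa_rL\omega(X)\big)dr+\int^t2J\kappa_r\,d\mathsf m^\omega+O(\delta).
\]
Moreover $(\kappa_r^2-1)f_2(X_r)=(\kappa_r^2-1)f_2(X_{t_i})+O(\sqrt\delta)$, and the first term on the right integrates to zero over each block. This proves the claim.

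Now apply Lemma~\ref{product} repeatedly, with filters started from zero. The total washout is $O(\tau_k\log^2N)=o(T)$. We obtain on $[-T/2,0]$ signals for $f_1,\ldots,f_q$ at scale $\tau_k$, and a signal for $f_*$ at scale $\sqrt{\tau_k}$. By Definition~\ref{signal}, the average over $[-T/2,0]$ of a signal for $f$ at scale $\tau$ equals
\[
f(X_0)+O\big(\sqrt T+\tau/\sqrt T+\tau^2/T\big).
\]
For small $\sigma$, these averages satisfy
\begin{equation}\label{est}
\hat f_n-f_n(X_0)=O(N^{-\beta+\sigma})\quad(n\leq q),\qquad\hat f_*-f_*(X_0)=O(N^{-\sigma/2}).
\end{equation}
They are polynomials of bounded degree in the block statistics, which are bounded, and their coefficients are bounded by a power of $N$. We may thus substitute the approximations from Step 1. This gives functions of $x$ for which \eqref{est} holds in probability.

\emph{Step 3: the readout.} Let $h(x)$ be a measurable minimiser over $m\in M$ of
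\[
\sum_{n\leq q}|\hat f_n-f_n(m)|+|\hat f_*-f_*(m)|^{2\beta/\sigma}.
\]
Comparison with $m=X_0$ shows that the minimum is $O(N^{-\beta+\sigma})$ in probability. Hence $\Phi(h(x))\to\Phi(X_0)$ in probability. By (R3) and compactness, $h(x)\to X_0$ in probability. By (R2), the map $(f_1,\ldots,f_q)$ almost surely has a Lipschitz inverse near $X_0$. Therefore $\operatorname{dist}(h(x),X_0)=O(N^{-\beta+\sigma})$ in probability, which suffices because $\sigma<\eta$.
\end{proof}

The case $\theta=0$ is the second row of the table in the Introduction. The first row is the following corollary.

\begin{cor}
Let $(g,\omega)$ be regular and $p\in(0,1)$. Let $N(\eps)$ be the least size of a stable linear reservoir that has a measurable readout with $\PP(\operatorname{dist}(h(x),X_0)\leq\eps)\geq p$. Then
\[
\lim_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)}=2^{k+1}-2 .
\]
\end{cor}

\begin{proof}
Theorem~\ref{lower} gives the lower bound. Part 2 of Theorem~\ref{random} gives the upper bound, since $\beta\to1/(2^{k+1}-2)$ as $\theta\to\theta_*$.
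\end{proof}

One might hope that forecasting the observation is easier than recovering the state. Generically the exponents are the same.

\begin{cor}
(Forecasting) Suppose that $(g,\omega)$ is regular and that $d\omega,dL\omega,\ldots,dL^{q-1}\omega$ are independent almost everywhere. For each drift, these conditions are generic in the sense of Proposition~\ref{generic}. Then for almost every horizon $t>0$, the bounds of Theorems~\ref{lower} and \ref{random} hold for the distance between a real valued readout and the optimal forecast $\E[\omega(X_t)\mid\omega(X_r),\,r\leq0]$.
\end{cor}

\begin{proof}
A perturbation of $\omega$ that vanishes to order $2n+1$ at $m$ can change $dL^n\omega(m)$ arbitrarily, and it fixes $dL^l\omega(m)$ for $l<n$. Genericity follows by transversality.

By part 2 of Theorem~\ref{random}, $X_0$ is almost surely a function of the past observations. The optimal forecast is therefore $u_t(X_0)$, where $u_t=e^{tL}\omega$. This function is Lipschitz, which gives the upper bound.

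For the lower bounds, consider the form $du_t\wedge df_1\wedge\cdots\wedge df_{d_{k-1}}$ at $m$. It is analytic in $t>0$, because $L$ generates an analytic semigroup, and it is smooth at $t=0$. Its derivatives at $t=0$ are obtained by replacing $u_t$ with $L^n\omega$. Since $d_{k-1}<q$, for almost every $m$ these do not all vanish, so the form has countably many zeros in $t$. By Fubini's theorem, $u_t$ is deep for almost every $t$.
\end{proof}

\section{Conclusions}

For an elliptic diffusion on a compact manifold, a generic scalar observation determines the hidden state, and a nonlinear reservoir of fixed size recovers it to any accuracy. For regular pairs, linear reservoirs must grow polynomially in the accuracy. We found the exponent for the best linear reservoir and for the random reservoirs of \cite{Hart}. In this setting, moving the nonlinearity from the reservoir to the readout has a cost that no choice of readout can remove.

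Our results count neurons. The nonlinear reservoir must become faster as the accuracy improves, and we have not studied the cost of training a readout. The linear rates are rates in probability, and their constants depend on the source. Genericity also matters. With additive noise and a coordinate as the observation, $\Gamma(\omega,\omega)$ is constant and the monomials reveal nothing further. It would be interesting to treat degenerate noise, and to find how much width each additional nonlinear layer saves.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We use the following facts of Malliavin calculus for a Brownian motion $B$ on a finite time interval \cite[Ch.~1--2]{Nualart}. Write $D$ for the derivative, $D_UF=\langle DF,U\rangle_{L^2}$, and $D^*$ for the divergence. Put $\|F\|_{1,p}=\|F\|_p+\|DF\|_p$, with Hilbert--Schmidt norms on all tensors.
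\begin{itemize}
\item We have $\E D_UF=\E[FD^*U]$ and $\|D^*U\|_2\leq\|U\|_{1,2}$. For adapted $U$, $D^*U$ is the It\^o integral.
\item Solutions of SDEs whose coefficients are bounded with all derivatives have finite norms $\|\cdot\|_{1,p}$, uniformly in time. So do solutions of the linear SDEs driven by them that occur in this paper. For adapted $U$ and $G$, we have $D_U\int G\,dB=\int GU\,dt+\int D_UG\,dB$.
\item For deterministic $\psi$, adapted $G$ and $p\geq2$,
\begin{equation}\label{BDG}
\Big\|\int\psi\otimes G\,dB\Big\|_{1,p}\leq K_p\|\psi\|_{L^2}\sup_t\|G_t\|_{1,p},
\end{equation}
and likewise for $\|\cdot\|_p$. The constant does not depend on the dimensions of $\psi$ and $G$. This follows from the inequalities of Minkowski and of Burkholder in Hilbert space, together with $D_r\int\psi\otimes G\,dB=\psi(r)\otimes G_r+\int\psi\otimes D_rG\,dB$.
\end{itemize}

The first lemma is a version in probability of the integration by parts behind the van Trees inequality.

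\begin{lemma}\label{anti}
Suppose that $Z$, $F_1,\ldots,F_n$ and $U$ have finite norms $\|\cdot\|_{1,2}$, and that $D_UF_i=0$ for all $i$. Then for every measurable function $G$ of $F$ and every $\rho>0$,
\[
\PP(|Z-G|\leq\rho)\leq2\rho\|U\|_{1,2}+\E|D_UZ-1| .
\]
\end{lemma}

\begin{proof}
Choose a smooth $\varphi$ with $|\varphi|\leq2\rho$, $0\leq\varphi'\leq1$ and $\varphi'=1$ on $[-\rho,\rho]$. If $G$ is a smooth compactly supported function of $F$, then $D_UG=0$, so
\[
\E\varphi'(Z-G)=\E[\varphi(Z-G)D^*U]+\E[\varphi'(Z-G)(1-D_UZ)] .
\]
Thus $\E\varphi'(Z-G)$ is at most the claimed bound. A general $G$ is a limit in probability of such functions, and this inequality passes to the limit.
\end{proof}

Below, $\poly$ denotes a quantity bounded by a fixed power of $N$ for large $N$.

\begin{lemma}\label{exps}
Let the reservoir be typical, and let $\psi\in\KK$ have unit norm.
\begin{enumerate}
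\item With $\alpha=\lambda/(2N^3)$, we have $|\psi(t)|+|\psi'(t)|\leq\poly\cdot e^{-\alpha t}$ for $t\geq0$.
\item If $\lambda\tau\leq N$ and $\psi$ vanishes to order $n$ at $0$, then $|\psi|\leq2^{-n}\sqrt{8N\lambda}\,e^{6\sqrt{N\lambda\tau}}$ on $[0,\tau]$.
\item Fix $\varphi_0\in C_c^\infty(0,1)$. For $0<\delta\leq T$ and $0\leq t_0\leq T$, let $\varphi(t)=\delta^{-1}\varphi_0((t-t_0)/\delta)$. Then for every $p>0$,
\[
\operatorname{dist}_{L^2}(\varphi,\KK)\leq K_p\,\delta^{-1/2}\,\Theta^{-p},\qquad\Theta=\frac{N\lambda}{T(\lambda^2+\delta^{-2})}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The classical Takenaka--Malmquist orthonormal basis of $\KK$ has Laplace transforms
\[
\hat e_j(s)=\frac{\sqrt{2a_j}}{s+a_j}\prod_{l<j}\frac{s-a_l}{s+a_l}.
\]
For complex $z$ we have $e_j(z)=\frac1{2\pi i}\oint e^{sz}\hat e_j(s)\,ds$, along any contour around the poles. On a circle $|s|=\rho\geq2\lambda$, each factor of the product has modulus at most $1+4\lambda/\rho$. On the line $\operatorname{Re}s=-\alpha$, each has modulus at most $1+2/N$.

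For (1), integrate along the boundary of $\{|s|\leq2N\lambda,\ \operatorname{Re}s\leq-\alpha\}$. There the product is at most $e^2$ and $|s+a_j|\geq a_j/2$.

For (2), the circle of radius $\rho$ gives $|\psi(z)|\leq\sqrt{8N\lambda}\exp(\rho|z|+4N\lambda/\rho)$. Take $\rho=2\sqrt{N\lambda/\tau}$, and apply the maximum principle to $\psi(z)/z^n$ on $|z|\leq2\tau$.

For (3), let $w$ be a unit vector orthogonal to $\KK$. Its Laplace transform vanishes at each $a_j$. By the Paley--Wiener theorem, $\hat w=b\,\hat w_0$ with $\|w_0\|_{L^2(0,\infty)}=1$ and $b(s)=\prod_j(s-a_j)/(s+a_j)$. Put $s=1/T+iy$. Plancherel's theorem, applied to $e^{t/T}\varphi$ and $e^{-t/T}w$, gives
\[
\langle\varphi,w\rangle=\frac1{2\pi}\int_\R\hat\varphi(-s)\,b(s)\,\hat w_0(s)\,dy .
\]
Here $|\hat\varphi(-s)|\leq K_r(1+\delta|y|)^{-r}$ for every $r$. Using the eigenvalues in $[\lambda/2,\lambda]$,
\[
|b(s)|^2=\prod_j\Big(1-\frac{4a_j/T}{(a_j+1/T)^2+y^2}\Big)\leq\exp\Big(-\frac{\Theta}{4(1+\delta^2y^2)}\Big).
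\]
Thus $|b(s)|\leq K_p\Theta^{-p}(1+\delta^2y^2)^p$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{mask}
Let $\omega$ be Morse and the reservoir typical. Let $e_1,\ldots,e_N$ be any orthonormal basis of $\KK$, and put $P_i=\int_0^\infty e_i(t)\omega(X_{-\tau-t})\,dt$. Let $W\in\R^N$ be a function of $X^+=(X_t)_{t\geq-\tau}$. Then the total variation distance between the laws of $(X^+,P+W)$ and $(X^+,P)$ is at most $\poly\cdot\sup|W|+K/N$.
\end{lemma}

\begin{proof}
The reversed process $Z_t=X_{-\tau-t}$ is stationary. Given $X^+$, it is a diffusion started at $X_{-\tau}$, with metric $g$ and a smooth drift. Embed $M$ isometrically in a Euclidean space, and realise $Z$ as the solution of
\[
dZ=b(Z)\,dt+\Pi(Z)\,dB .
\]
Here $\Pi$ is the orthogonal projection onto the tangent space, $B$ is independent of $X^+$, and all coefficients are extended smoothly with compact support. We work on a long finite interval $[0,T]$ and truncate $P$ at $T$. All bounds will be uniform in large $T$, and $D$ acts on $B$ only.

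For a large gain $\Lambda$, define $U_j=\Lambda(e_j\nabla\omega(Z)-v_j)$, where
\[
dv_j=\Pi(Z)U_j\,dt+b'(Z)v_j\,dt+\Pi'(Z)[v_j]\,dB,\qquad v_j(0)=0 .
\]
Then $v_j=D_{U_j}Z$ is tangent to $M$, so $\Pi(Z)U_j=U_j$ and
\[
v_j(t)=\int_0^te^{-\Lambda(t-r)}\big(\Lambda e_j\nabla\omega(Z)\,dr+b'(Z)v_j\,dr+\Pi'(Z)[v_j]\,dB\big).
\]
Let $\Lambda\geq2\alpha$. In the norm $\sup_te^{\alpha t}\|\cdot\|_p$, the last two terms are at most $K_p\Lambda^{-1/2}$ times the norm of $v_j$. Lemma~\ref{exps}(1) and the bound $\|Z_t-Z_r\|_p\leq K_p|t-r|^{1/2}$ therefore give
\begin{align*}
\|v_j(t)\|_p&\leq\poly\cdot e^{-\alpha t},\\
\|v_j(t)-e_j(t)\nabla\omega(Z_t)\|_p&\leq\poly\cdot(\Lambda^{-1/2}e^{-\alpha t}+e^{-\Lambda t}),
\end{align*}
with powers of $N$ that do not depend on $\Lambda$. The derivative $D_{U_l}v_j$ solves the same linear equation as $v_j$, with forcing
\[
\big(\Lambda e_j(\nabla\omega)'v_l+\Pi'[v_j]U_l+b''[v_l,v_j]\big)dt+\Pi''[v_l,v_j]\,dB .
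\]
Hence $\|D_{U_l}v_j(t)\|_p\leq\poly$ as well.

Let $H_{ij}=D_{U_j}P_i=\int_0^Te_i\,\nabla\omega(Z)\cdot v_j\,dt$, and write $e=(e_1,\ldots,e_N)^\top$. The estimates above show that $\|D_{U_l}H\|_2\leq\poly$ and
\[
\|H-H^0\|_2\leq\poly\cdot\Lambda^{-1/2},\qquad H^0:=\int_0^Te\,e^\top|\nabla\omega(Z)|^2\,dt .
\]
Put $J=\int_0^\infty|e|^2\,\mathbf 1\{|\nabla\omega(Z)|<1/N\}\,dt$. For large $T$ we have $H^0\geq N^{-2}(\frac34-J)I$. Since $Z$ is stationary, $\omega$ is Morse and $q\geq2$,
\[
\E J=N\mu(|\nabla\omega|<1/N)\leq KN^{1-q}\leq K/N .
\]
Now fix $\Lambda$ to be a sufficiently large power of $N$. With probability at least $1-K/N$, the symmetric part of $H$ is at least $I/(4N^2)$, and so $|H^{-1}|\leq4N^3$.

Let $\chi\in[0,1]$ be a smooth cutoff in $|H^{-1}|^2/N^6$ that equals $1$ when $|H^{-1}|\leq4N^3$ and vanishes when $|H^{-1}|\geq8N^3$ or $H$ is singular. Then $G=\chi H^{-1}$ is a smooth function of $H$, and it and its derivative are bounded by $\poly$. If $|\varphi|\leq1$ and $\varphi$ has a bounded continuous gradient, then
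\begin{align*}
\E[\chi\,\partial_i\varphi(P)\mid X^+]&=\sum_j\E[G_{ji}D_{U_j}\varphi(P)\mid X^+]\\
&=\sum_j\E\big[\varphi(P)(G_{ji}D^*U_j-D_{U_j}G_{ji})\mid X^+\big].
\end{align*}
The last expression is bounded by $\poly$, uniformly in $X^+$. We may allow $\varphi$ to depend on $X^+$, and apply this bound to $\varphi(X^+,\cdot+rW)$ for $0\leq r\leq1$. Integrating in $r$ gives
\[
|\E\varphi(X^+,P+W)-\E\varphi(X^+,P)|\leq\poly\cdot\sup|W|+2\,\PP(\chi\neq1).
\]
Finally let $T\to\infty$ and take the supremum over $\varphi$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Hart} A.~G. Hart, Generalised synchronisations, embeddings, and approximations for continuous time reservoir computers, Physica D 458 (2024) 133956; arXiv:2211.09515.
\bibitem{AOR} A. \'Alvarez-L\'opez, J.-P. Ortega, F. Rossmannek, Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242.
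\bibitem{GHO} L. Grigoryeva, A. Hart, J.-P. Ortega, Learning strange attractors with reservoir systems, Nonlinearity 36 (2023) 4674--4708.
\bibitem{Hart25} A.~G. Hart, Generic and isometric embeddings in reservoir computers, arXiv:2508.21522.
\bibitem{BoydChua} S. Boyd, L.~O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985) 1150--1161.
\bibitem{Gauthier} D.~J. Gauthier, E. Bollt, A. Griffith, W.~A.~S. Barbosa, Next generation reservoir computing, Nat. Commun. 12 (2021) 5564.
\bibitem{Stark} J. Stark, D.~S. Broomhead, M.~E. Davies, J. Huke, Delay embeddings for forced systems II: stochastic forcing, J. Nonlinear Sci. 13 (2003) 519--577.
\bibitem{Garcia} C. Garcia, L. Perea Dur\'an, A. Venezia, A. Conradie, From the stochastic embedding sufficiency theorem to a superspace diffusion framework, arXiv:2603.20423.
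\bibitem{Ohkubo} J. Ohkubo, Delay-coordinate reconstruction and conditional-moment causal diagnostics in stochastic systems, arXiv:2610.05632.
\bibitem{GononOrtega} L. Gonon, J.-P. Ortega, Reservoir computing universality with stochastic inputs, IEEE Trans. Neural Netw. Learn. Syst. 31 (2020) 100--112.
\bibitem{Picard} J. Picard, Estimation of the quadratic variation of nearly observed semimartingales with application to filtering, SIAM J. Control Optim. 31 (1993) 494--517.
\bibitem{CKX} D. Crisan, M. Kouritzin, J. Xiong, Nonlinear filtering with signal dependent observation noise, Electron. J. Probab. 14 (2009) 1863--1883.
\bibitem{vanHandel} R. van Handel, When do nonlinear filters achieve maximal accuracy?, arXiv:0901.1084.
\bibitem{Hoffmann} M. Hoffmann, Rate of convergence for parametric estimation in a stochastic volatility model, Stochastic Process. Appl. 97 (2002) 147--170.
\bibitem{Vetter} M. Vetter, Estimation of integrated volatility of volatility with applications to goodness-of-fit testing, Bernoulli 21 (2015) 2393--2418.
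\bibitem{ZMA} L. Zhang, P.~A. Mykland, Y. A\"it-Sahalia, A tale of two time scales, J. Amer. Statist. Assoc. 100 (2005) 1394--1411.
\bibitem{GG} M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.
\bibitem{Takens} F. Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. 898, Springer, 1981, 366--381.
\bibitem{BGS} K. Bara\'nski, Y. Gutman, A. \'Spiewak, A probabilistic Takens theorem, Nonlinearity 33 (2020) 4940--4966.
\bibitem{Nualart} D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.
\end{thebibliography}

\end{document}
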